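# The Cost of Column Normalization in Tensor Spectral Co-clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

General Tensor Spectral Co-clustering (GTSC), due to Wu, Benson and Gleich, starts by normalizing the columns of a nonnegative tensor into a higher-order Markov chain. We determine what this step costs in a planted model with two balanced clusters. The model is a symmetric $m$-mode tensor of dimension $n$ with about $N$ nonzeros in random positions, and only their values reflect the clusters. Given the tensor, $O(n)$ nonzeros suffice to beat random guessing. Given the normalized tensor, no algorithm does so for $N\le c_1n^{m/2}$, while an exponential-time algorithm succeeds for every larger constant. For three modes this threshold is $n^{3/2}/\sqrt{30}$. The eigenvector behind the first cut of GTSC has a second sharp threshold, $c_2n^{(2m-1)/3}$. From $n^{1+\varepsilon}$ nonzeros up to that point, every sweep set of every nonconstant real eigenvector is asymptotically uncorrelated with the clusters. Finally, discarding the columns with a single nonzero makes the first cut almost exact when $n^{m/2}\sqrt{\log n}\ll N\le n^{m-1-\varepsilon}$.

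## 1. Introduction

Random walks are a standard route from similarity data to clusters. For a connected weighted graph this route loses nothing, since the transition matrix determines the weights up to one common factor. Several methods take the same route for tensors by normalizing each column to get a higher-order Markov chain [1, 2, 3].

The GTSC framework of Wu, Benson and Gleich [1] extends this approach to arbitrary nonnegative tensors and is designed for sparse ones. Its super-spacey random walk handles the columns that are entirely zero. However, sparsity also affects the remaining columns. Most of them may hold a single nonzero, which normalization turns into 1 whatever its value was.

Here we measure the resulting loss. We use a two-cluster model in which entries are observed at random positions, as in tensor completion, and are larger inside clusters than across them. This differs from the synthetic data in [1], where the positions also reveal the clusters. Our model is easy to cluster from the tensor itself, so the lower bounds isolate the effect of the method.

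For this model and every fixed number of modes $m\ge3$, we prove the following.

- We find the exact number of nonzeros needed to beat random guessing from the transition tensor (Theorem 3.1). The lower bound is information-theoretic. It covers every choice of random walk, eigenvector and cut criterion computed from that tensor.
- We find the exact threshold for the eigenvector in the first cut of GTSC, with uniform teleportation and a spread-out starting vector (Theorem 4.2). It is larger by a factor of order $n^{(m-2)/6}$. Below it, no rule for choosing a sweep set helps.
- We show that one change to the set of feasible columns closes this gap up to a factor just above $\sqrt{\log n}$ (Theorem 4.3).

| Input and method | Nonzeros | Three modes |
|---|---|---|
| Original tensor | $O(n)$ suffice | $O(n)$ |
| Transition tensor, best algorithm | threshold $c_1n^{m/2}$ | $n^{3/2}/\sqrt{30}$ |
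| GTSC eigenvector | threshold $c_2n^{(2m-1)/3}$ | $c_2n^{5/3}$ |

## 2. Tensor Spectral Co-clustering

We first fix notation and recall one cut of GTSC, and then define the planted model.

### 2.1 Preliminaries and Notation

Let $T$ be a nonnegative symmetric $m$-mode tensor of dimension $n$ that vanishes when an index is repeated. We identify its support with a family $H$ of $m$-sets. A *column* is indexed by an $(m-1)$-set $J$, and $i$ is a *tip* of $J$ if $J\cup\{i\}\in H$. The *transition tensor* is
$$P_{i,J}=T_{i,J}\Big/\sum_lT_{l,J},$$
with zero columns left at zero. For a vector $x$, put
$$P[x]_{ij}=(m-2)!\sum_{J\ni j}P_{i,J}\prod_{k\in J\setminus\{j\}}x_k,\qquad Px^{m-1}=P[x]\,x .$$

We write $e$ for the all-ones vector and $\Pi$ for the orthogonal projection onto $e^\perp$. Unmarked norms are Euclidean or spectral. Limits are taken as $n\to\infty$, and "whp" means with probability tending to one.

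### 2.2 One Cut of GTSC

Fix any $\alpha\in(0,1)$. GTSC computes the super-spacey stationary vector by iterating
$$x_{k+1}=\alpha Px_k^{m-1}+\alpha\big(1-\|Px_k^{m-1}\|_1\big)x_k+(1-\alpha)e/n. \tag{1}$$
Uniqueness of the fixed point is proved in [1] only for $\alpha<1/(2m-1)$. We therefore let $x$ be any limit point of (1) started from a probability vector with entries $O(1/n)$, such as $e/n$.

Next, GTSC forms the column-stochastic matrix
$$\tilde P=P[x]+x\,(e^T-e^TP[x])$$
and takes the left eigenvector $z$ for its second largest real eigenvalue. The *sweep sets* of $z$ are the proper nonempty prefixes of the indices sorted by $z$. The output is the sweep set of least biased conductance
$$\phi_x(S)=\max\{\Pr(X_1\notin S\mid X_0\in S),\ \Pr(X_1\in S\mid X_0\notin S)\},$$
where $X_0\sim x$ and the step follows $\tilde P$.

### 2.3 A Planted Model

**Definition (planted weights).** Fix $m\ge3$ and $a>b>0$. Draw labels $\sigma\in\{\pm1\}^n$ uniformly. Independently, put each $m$-set in $H$ with probability $p$. A set in $H$ has value $a$ if it is monochromatic and $b$ otherwise.

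Let $N=p\binom nm$ be the expected number of nonzeros up to symmetry. We also use
$$\rho=pn\sim\frac{m!\,N}{n^{m-1}},\qquad d=pn\binom{n-2}{m-2}\sim\frac{m(m-1)N}{n},\qquad q=2^{1-m},\qquad h=\frac{a-b}{2(a+b)} .$$
The quality of a set $S$ is its overlap
$$\operatorname{ov}(S)=\frac1n\Big|\sum_{i\in S}\sigma_i-\sum_{i\notin S}\sigma_i\Big| .$$
Random guessing has overlap $o(1)$, and a planted cluster has overlap 1.

Given $T$, the problem is easy. The sets of value $a$ form a random hypergraph on each cluster. If $N\ge Cn$ for a constant $C>2^{m-1}/(m(m-1))$, the largest component has linear size whp [6], so its overlap is bounded away from zero.

## 3. Limits of the Transition Tensor

### 3.1 Collisions

A *collision* is a pair of sets $J\cup\{i\}$ and $J\cup\{i'\}$ in $H$, that is, two nonzeros in one column. The tensor $P$ determines the support and the ratio of the two values in each collision. Conversely, these data determine $P$. This has an immediate consequence that is not restricted to our model.

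**Observation 1.** Suppose that the labels are independent of each other and of the support, and that each nonzero value depends only on the labels of its own indices and on independent noise. Given the support, the labels of the indices that lie in no collision are independent of $P$.

A random support has $O(N^2/n^{m-1})$ collisions in expectation. The same holds for a rectangular $n\times\cdots\times n$ tensor after the symmetrization used in [1]. So if $N=o(n^{m/2})$, then $P$ says nothing about all but $o(n)$ labels, for any number of clusters.

### 3.2 The Exact Threshold

For planted weights we can also find the constant. Let
$$K=m(m+1)\,q+(m^2-3m+4)\frac{q^2}{1-q},\qquad c_1=\sqrt{\frac{2}{m\cdot m!\cdot K}} .$$
For $m=3$, this gives $K=10/3$ and $c_1=1/\sqrt{30}$.

**Theorem 3.1.** *Consider the planted weights model.*

*(a) If $\limsup N/n^{m/2}\le c_1$, then every set $S$ computed from $P$, by any possibly randomized algorithm, has $\operatorname{ov}(S)\to0$ in probability.*

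*(b) If $N/n^{m/2}\to c\in(c_1,\infty)$, then an exponential-time algorithm computes from $P$ a set whose overlap is whp at least a positive constant.*

The proof is in Appendix A. The transition tensor of a subtensor is a function of $P$, so part (a) also covers the recursive cuts of GTSC. It covers multilinear PageRank [3] and the full chain on $(m-1)$-tuples of indices as well.

## 4. The GTSC Eigenvector

We now ask how close GTSC comes to this limit.

### 4.1 Reduction to a Spiked Matrix

Put $\nu=(m-2)!\,n^{2-m}$, and let $L$ be the restriction of $\nu^{-1}\Pi\tilde P^T$ to $e^\perp$. Since $\tilde P^Te=e$, the eigenvalues of $\tilde P$ are 1 and those of $\nu L$. If $z$ is a nonconstant left eigenvector of $\tilde P$, then $\Pi z$ is a corresponding eigenvector of $L$.

For $i\ne j$, let $A_{ij}$ count the sets of $H$ that contain $i$ and $j$, and let $A_{ii}=0$. Define
$$W=d^{-1/2}\,\Pi(A-\mathbb EA)\Pi,\qquad u=\Pi\sigma/\|\Pi\sigma\| .$$
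The matrix $W$ depends only on the support, so it is independent of $\sigma$.

We also consider *pruned GTSC*. It sets every column of $P$ with exactly one nonzero to zero, and then proceeds as in Section 2.2.

**Lemma 4.1.** *Suppose $n^{1+\varepsilon}\le N\le n^{m-1-\varepsilon}$ for a fixed $\varepsilon>0$. For both methods, whp $\|nx-e\|_\infty=O(\rho)$, the column sums of $P[x]$ are $O(\rho)$, and $\|\nu L\|=O(\rho)$. For GTSC,*
$$L+\tfrac dnI=\sqrt d\,W+hq\rho d\;uu^T+o_P(\sqrt d+\rho d). \tag{2}$$
*For pruned GTSC, if $\rho d/\log n\to\infty$,*
$$L=hq\rho d\;uu^T+o_P(\rho d). \tag{3}$$
*The errors are in spectral norm.*

The proof is in Appendix B. In (2), collisions supply a signal of order $\rho d$, and the columns with one nonzero supply noise of order $\sqrt d$.

### 4.2 The Exact Threshold

The two terms balance when $N$ has order $n^{(2m-1)/3}$. Let
$$c_2=\big(h^2q^2(m!)^2\,m(m-1)\big)^{-1/3},\qquad \operatorname{corr}(z)=|u^Tz|/\|\Pi z\| .$$
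For $m=3$, we have $c_2=\frac23\big(\frac{a+b}{a-b}\big)^{2/3}$.

**Theorem 4.2.** *Apply GTSC, as specified in Section 2.2, to the planted weights model with $N\ge n^{1+\varepsilon}$.*

*(a) If $\limsup N/n^{(2m-1)/3}\le c_2$, then for each $\eta>0$ the following holds whp. Every nonconstant real left eigenvector $z$ of $\tilde P$ has $\operatorname{corr}(z)\le\eta$, and every sweep set $S$ of $z$ has $\operatorname{ov}(S)\le\eta$.*

*(b) If $N/n^{(2m-1)/3}\to c\in(c_2,\infty)$, then whp the second largest real eigenvalue of $\tilde P$ exists and is simple. Its left eigenvector satisfies*
$$\operatorname{corr}(z)^2\to1-(c_2/c)^3\quad\text{in probability.}$$

The proof is in Appendix C. The claim about sweep sets needs a separate argument, because a vector with small correlation could still sort the indices correctly through its small entries.

### 4.3 A Nearly Optimal Modification

Pruning removes the dominant noise term. In the language of [1], the surfer now draws its next state from its history whenever the column offers fewer than two choices. The extra cost is one pass over the nonzeros.

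**Theorem 4.3.** *In the planted weights model, suppose $N/(n^{m/2}\sqrt{\log n})\to\infty$ and $N\le n^{m-1-\varepsilon}$. Then the first cut $S$ of pruned GTSC has $\operatorname{ov}(S)\to1$ in probability.*

The proof is in Appendix D. By Theorem 3.1, no method based on $P$ can lower the exponent $m/2$.

## 5. Related Work

The theory of higher-order random walks has concentrated on uniqueness and convergence of stationary vectors [1, 3, 4, 5]. The evidence for planted recovery in [1] is experimental. We know of no earlier recovery threshold for GTSC or for the transition tensor.

The closest work is that of Florescu and Perkins [7] on unbalanced bipartite block models. They find a sharp detection threshold from pairs of edges with a common endpoint. They also show that the plain SVD needs polynomially more edges than the SVD with the diagonal deleted. For sides of sizes $n$ and $n^{m-1}$, their two exponents equal ours. In our setting the loss comes from normalization, a collision carries information about all $m+1$ of its indices, and the spectral noise is a Wigner-type matrix rather than a diagonal one. The scale $n^{m/2}$ also appears in tensor completion [8, 9], where it is believed to be a computational barrier. For the transition tensor it is an unconditional one.

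The constant $c_1$ is a Kesten–Stigum bound [10]. Our impossibility proof follows the reduction to trees of Mossel, Neeman and Sly [11] and the $\chi^2$ method of Gu and Polyanskiy [12]. That method uses a comparison with erasures [13] and subadditivity [14]. The Kesten–Stigum bound is not always tight on hypertrees [12]. We show that for collisions it is tight for every $m$.

Once (2) is known, the correlation in Theorem 4.2 follows the usual transition for spiked matrices [15, 16]. We treat $W$ by universality [17], as Mukherjee, Pal and Talukdar [18] do for hypergraph adjacency matrices. For sweep sets, we adapt the no-gaps idea of Rudelson and Vershynin [19] and the sparsity bootstrapping used in [20].

## 6. Conclusion

When the clusters of a sparse random tensor are encoded in its values, column normalization raises the number of nonzeros needed from $O(n)$ to order $n^{m/2}$. In our model the GTSC eigenvector loses a further factor of $n^{(m-2)/6}$, and pruning recovers nearly all of that factor. Any further polynomial gain must use more than the transition tensor.

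Two questions remain. We have not shown that $c_1$ can be attained in polynomial time. Also, pruning discards information when the support is itself informative, and it would be useful to know how to weight the columns in that case.

## References

1. T. Wu, A. R. Benson, D. F. Gleich. General tensor spectral co-clustering for higher-order data. arXiv:1603.00395, 2016.
2. A. R. Benson, D. F. Gleich, J. Leskovec. Tensor spectral clustering for partitioning higher-order network structures. *SDM*, 2015.
3. D. F. Gleich, L.-H. Lim, Y. Yu. Multilinear PageRank. *SIAM J. Matrix Anal. Appl.*, 2015.
4. A. R. Benson, D. F. Gleich, L.-H. Lim. The spacey random walk: a stochastic process for higher-order data. *SIAM Review*, 2017.
5. D. Fasino, F. Tudisco. Ergodicity coefficients for higher-order stochastic processes. *SIAM J. Math. Data Sci.*, 2020.
6. J. Schmidt-Pruzan, E. Shamir. Component structure in the evolution of random hypergraphs. *Combinatorica*, 1985.
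7. L. Florescu, W. Perkins. Spectral thresholds in the bipartite stochastic block model. *COLT*, 2016.
8. B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.
9. L. Stephan, Y. Zhu. A non-backtracking method for long matrix and tensor completion. *COLT*, 2024.
10. H. Kesten, B. P. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*, 1966.
11. E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Relat. Fields*, 2015.
12. Y. Gu, Y. Polyanskiy. Weak recovery threshold for the hypergraph stochastic block model. *COLT*, 2023.
13. H. Roozbehani, Y. Polyanskiy. Low density majority codes and the problem of graceful degradation. Preprint, 2019.
14. E. Abbe, E. Boix-Adserà. Subadditivity beyond trees and the chi-squared mutual information. *ISIT*, 2019.
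15. J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 2005.
16. F. Benaych-Georges, R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.*, 2011.
17. T. Brailovskaya, R. van Handel. Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.*, 2024.
18. S. S. Mukherjee, D. Pal, H. Talukdar. Spectra of adjacency and Laplacian matrices of Erdős–Rényi hypergraphs. arXiv:2409.03756, 2024.
19. M. Rudelson, R. Vershynin. No-gaps delocalization for general random matrices. *Geom. Funct. Anal.*, 2016.
20. A. Basak, M. Rudelson. Invertibility of sparse non-Hermitian matrices. *Adv. Math.*, 2017.
21. K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 1986.
22. J. A. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, 2016.

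## Appendix A. Proof of Theorem 3.1

Passing to subsequences, assume $N/n^{m/2}\to c<\infty$. Put $\gamma=m\cdot m!\,c^2/2$, so that $c\le c_1$ exactly when $\gamma K\le1$.

Write each collision as a tuple $(i,i',j_1,\dots,j_{m-1})$, choosing one of its $2(m-1)!$ orderings at random. Its *outcome* is
$$Y=\mathbf 1\{J\cup\{i\}\text{ monochromatic}\}-\mathbf 1\{J\cup\{i'\}\text{ monochromatic}\}.$$
The ratio of the two values is $(a/b)^Y$. Observing $P$ is therefore equivalent to observing $H$ and all outcomes. For uniform labels and $j\in J$,
$$\mathbb E[Y\mid\sigma_i,\sigma_j]=q(1+\sigma_i\sigma_j)-q=q\,\sigma_i\sigma_j. \tag{4}$$

### A.1 The Collision Hypergraph

Call a collision *isolated* if neither of its two sets is in another collision. Let $\mathcal L$ list the isolated collisions in random order. Let $\ell$ be its length, and let $H'$ consist of the other sets of $H$.

The *$\gamma$-tree* is the following random hypertree. For each position $r\in\{1,\dots,m+1\}$, every vertex occupies position $r$ in an independent Poisson($\gamma$) number of child tuples. The other positions hold new vertices. All labels are independent and uniform.

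**Lemma A.1.**

*(i) We have $\ell=\gamma n+o_P(n)$, and $o_P(n)$ collisions are not isolated.*

*(ii) Whp over $(\ell,H')$, the conditional law of $\mathcal L$ has density at most $\exp(o(n))$ with respect to $\ell$ independent uniform tuples of distinct indices.*

*(iii) For fixed $t$, the empirical distribution of labeled depth-$t$ neighborhoods in the hypergraph of all collisions converges in probability to that of the root of the $\gamma$-tree. For $\gamma'<\gamma$, the first $\lfloor\gamma'n\rfloor$ tuples of $\mathcal L$ converge in the same sense to the $\gamma'$-tree.*

*Proof.* (i) The expected number of collisions is $\frac12\binom nm m(n-m)p^2=\gamma n+o(n)$. The expected number of pairs of collisions that share a set is $O(N\rho^2)=o(n)$. This bounds the non-isolated collisions. It also shows that the number of collisions has variance $O(n)$.

(ii) The probability of a support depends only on its size. So, given $(\ell,H')$, the list is uniform among those in which no set equals or collides with a set of $H'$ or of another tuple. Whp $|H'|+2\ell=O(n^{m/2})$, and each set equals or collides with at most $mn$ sets. If tuples are drawn independently, each draw therefore violates the condition with probability $O(n^{1-m/2})=o(1)$. The condition has probability $(1-o(1))^\ell=\exp(-o(n))$.

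(iii) For independent tuples this is the standard local limit of a sparse random hypergraph. In that model the squared sizes of the radius-$t$ balls have expected sum $O(n)$.

Marton's inequality [21] says that a law with relative entropy $D$ from a product law on $\ell$ coordinates can be coupled to it with at most $\sqrt{\ell D/2}$ differing coordinates in expectation. By (i) and (ii), our hypergraph can thus be coupled to the independent one so that they differ in $o_P(n)$ tuples. By Cauchy–Schwarz, the radius-$t$ balls around the indices of these tuples cover $o_P(n)$ vertices of the independent hypergraph. All other depth-$t$ neighborhoods agree. ∎

### A.2 The Information in One Collision

Consider one tuple with uniform labels, indexed by their positions. Put
$$g_{rs}(Y)=\mathbb E[\sigma_r\sigma_s\mid Y],\qquad \eta_{rs}=\mathbb E\,g_{rs}(Y)^2 .$$

The event $Y\ne0$ says that $J$ is monochromatic and the two tips disagree. It has probability $q$, and on it $Y$ determines every product $\sigma_r\sigma_s$. Moreover,
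$$\mathbb E[\sigma_r\sigma_s\mathbf 1_{Y=0}]=-\mathbb E[\sigma_r\sigma_s\mathbf 1_{Y\ne0}].$$
This equals $\pm q$ if both positions are tips or both lie in $J$, and it equals 0 otherwise. So $\eta_{rs}=q+q^2/(1-q)$ in the first case and $\eta_{rs}=q$ in the second. Summing over ordered pairs gives
$$\sum_{r\ne s}\eta_{rs}=K .$$

For every set $R$ of positions with $r\notin R$, we claim that
$$\mathbb E\big(\mathbb E[\sigma_r\mid Y,\sigma_R]\big)^2\le\sum_{s\in R}\eta_{rs}. \tag{5}$$
For $|R|\le1$ this is an equality, since $Y$ is unchanged when all labels are flipped. For $|R|\ge2$, the left side is at most
$$\mathbb E\big|\mathbb E[\sigma_r\mid Y,\sigma_R]\big|\le q+\mathbb E\big|\mathbb E[\sigma_r\mathbf 1_{Y=0}\mid\sigma_R]\big|=q+\mathbb E\big|\mathbb E[\sigma_r\mathbf 1_{Y\ne0}\mid\sigma_R]\big|\le2q,$$
and the right side is at least $2q$.

### A.3 Proof of Part (a)

Let $F(\mu)=(v_0+v_1\mu)^2/(1+w\mu)$, where $|v_0+v_1\mu|\le1+w\mu$ on $[-1,1]$ and $0/0=0$. Then
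$$\frac{F(\mu)+F(-\mu)}2=v_0^2+\frac{(v_1-v_0w)^2\mu^2}{1-w^2\mu^2},$$
which is convex in $\mu^2$. Hence, for a symmetric random variable $\mu\in[-1,1]$ with $\mathbb E\mu^2=\chi$,
$$\mathbb EF(\mu)\le(1-\chi)F(0)+\chi\,\frac{F(1)+F(-1)}2. \tag{6}$$

Now observe the $\gamma$-tree to depth $t$, its outcomes, and its labels at depth $t$. Let $\chi_t$ be the second moment of the posterior mean of the root label.

First take one child tuple, with the root in position $r$. The subtrees below its other vertices, each observed to depth $t$, give independent symmetric posterior means $\mu_s$ with second moment $\chi_t$. The posterior mean of the root from this tuple and these subtrees has second moment
$$\psi_r=\mathbb E\sum_y\frac{\big(\mathbb E_\mu[\sigma_r\mathbf 1_{Y=y}]\big)^2}{\Pr_\mu(Y=y)} .$$
Here, under $\Pr_\mu$, the labels are independent with means $\mu_s$, and $\sigma_r$ has mean zero.

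In each variable $\mu_s$, every summand is a nonnegative multiple of a function $F$ as above. Applying (6) one variable at a time replaces each subtree by an observation that reveals its top label with probability $\chi_t$ and otherwise reveals nothing. Then (5) gives $\psi_r\le\chi_t\sum_{s\ne r}\eta_{rs}$.

Next, different child tuples are independent given the root label. Suppose two such observations have symmetric posterior means $\mu,\mu'$ with second moments $\chi,\chi'$. Their combined posterior mean has second moment $\mathbb E[(\mu+\mu')^2/(1+\mu\mu')]$, with $\mu$ and $\mu'$ drawn independently. By (6), this is at most $1-(1-\chi)(1-\chi')$. Averaging over the Poisson numbers of tuples gives
$$\chi_{t+1}\le1-\exp\Big(-\gamma\sum_r\psi_r\Big)\le1-\exp(-\gamma K\chi_t).$$
If $\gamma K\le1$, then $\chi_t\to0$.

Finally, pick independent uniform indices $i,j$. For any $S$ computed from $P$, expanding the square gives
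$$\mathbb E\operatorname{ov}(S)^2\le\mathbb E\big|\mathbb E[\sigma_i\sigma_j\mid P,i,j]\big| .$$
The right side can only increase if we reveal all labels at distance at least $t$ from $i$ in the collision hypergraph. Whp these include $\sigma_j$. Since $H$ is independent of $\sigma$, the posterior of $\sigma_i$ then depends only on its depth-$t$ neighborhood. By Lemma A.1(iii), the bound is at most $\sqrt{\chi_t}+o(1)$. Let $t\to\infty$. ∎

### A.4 Proof of Part (b)

The algorithm guesses the labels of a small seed set, propagates each guess locally, and tests the results on unused collisions.

Choose $\gamma'<\gamma$ with $\kappa=\gamma'K>1$. Make each vertex a seed independently with probability $\beta$, to be fixed below. On the $\gamma'$-tree, define
$$Z_0(v)=\sigma_v\mathbf 1\{v\text{ is a seed}\}/\beta,\qquad Z_{t+1}(v)=\sum_f\sum_{s\ne r}g_{rs}(Y_f)\,Z_t(f_s).$$
Here $f$ runs over the child tuples of $v$, $r$ is the position of $v$ in $f$, and $f_s$ is the vertex in position $s$.

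By induction and flip symmetry, $\mathbb E[Z_t(v)\mid\sigma_v]=\kappa^t\sigma_v$. Given $\sigma_v$, the sum is compound Poisson. Separating the diagonal and off-diagonal terms of its variance gives
$$\mathbb EZ_{t+1}^2\le\kappa^{2t+2}+\kappa\,\mathbb EZ_t^2+\gamma'(m+1)m^2\kappa^{2t}.$$
So there is a constant $V$, independent of $\beta$, such that $\mathbb E(Z_t/\kappa^t)^2\le V$ whenever $\kappa^t\ge1/\beta$.

Fix such a $t$, and let $\tau_v$ be $Z_t(v)/(2V\kappa^t)$ clipped to $[-1,1]$. Clipping changes $Z_t/\kappa^t$ by at most $V/(2V)=1/2$ in mean. Thus
$$\mathbb E\,\sigma_v\tau_v\ge\delta:=1/(4V).$$

Apply this rule to the first $\lfloor\gamma'n\rfloor$ tuples of $\mathcal L$, setting $\tau_v=0$ if the depth-$t$ neighborhood of $v$ is not a tree. Trying all seed labels gives, whp, at most $2^{2\beta n}$ candidates $\tau\in[-1,1]^n$. By Lemma A.1(iii), the correct guess has $\sigma^T\tau/n\ge\delta-o_P(1)$.

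Score each candidate by the average of $Y\tau_i\tau_{j_1}$ over the remaining tuples. Suppose first that the tuples are independent and uniform. Condition on the seeds, on the first part of the list, and on labels with $e^T\sigma=o(n)$. By (4), the mean score is $q(\sigma^T\tau/n)^2+o(1)$, uniformly in $\tau$. By Hoeffding's inequality, a score deviates from its mean by $q\delta^2/8$ with probability at most $\exp(-c'n)$, where $c'>0$ does not depend on $\beta$.

For small $\beta$, the union bound over the candidates is still exponentially small. By Lemma A.1(ii), whp no such deviation occurs for the actual list either. The candidate with the highest score then has $(\sigma^T\tau/n)^2\ge\frac34\delta^2-o_P(1)$. Put each $v$ in $S$ independently with probability $(1+\tau_v)/2$. Whp $\operatorname{ov}(S)\ge\delta/2$. ∎

## Appendix B. Proof of Lemma 4.1

The hypotheses give $d=\Omega(n^\varepsilon)$ and $\rho=O(n^{-\varepsilon})$. Condition on labels with $e^T\sigma=o(n)$. Let $B_{ij}=\sum_{J\ni j}P_{i,J}$, so that $P[e/n]=\nu B$, and let $B'$ be the same matrix after pruning. Entrywise, $0\le B'\le B\le A$.

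**A concentration bound.** Let $r\in\{2,3\}$, and let $f$ be a fixed function with $|f|\le1$. Consider
$$Z=\sum_J\ \sum_{i_1,\dots,i_r\text{ distinct tips of }J}f(i_1,\dots,i_r,J)\;\mathbf 1_{\{i_1\}}\mathbf 1_J^T .$$
We claim that
$$\mathbb E\|Z-\mathbb EZ\|=O\big(\sqrt{\rho d\log n}+\log n\big). \tag{7}$$

Split the indices into two parts by fair coin flips. Keep only the terms with $J$ in the first part and $i_1,\dots,i_r$ in the second. Each term survives with probability $2^{-(m-1+r)}$. By Jensen's inequality, it suffices to prove (7) for each fixed split.

For a fixed split, the contributions $Z_J=y_J\mathbf 1_J^T$ depend on disjoint families of $m$-sets and are independent. We use the following bound for independent $n\times n$ matrices [22]:
$$\mathbb E\Big\|\sum_J(Z_J-\mathbb EZ_J)\Big\|=O\Big(\sqrt{v\log n}+\big(\mathbb E\max_J\|Z_J\|^2\big)^{1/2}\log n\Big),$$
where $v$ is the larger of $\|\sum_J\mathbb EZ_JZ_J^T\|$ and $\|\sum_J\mathbb EZ_J^TZ_J\|$.

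The number $k_J$ of tips of $J$ is binomial with mean at most $\rho$, and $\|y_J\|_1\le k_J^3\mathbf 1\{k_J\ge2\}$. Row $i$ of $Z_JZ_J^T$ vanishes unless $i$ is a tip, so its expected absolute sum is $O(p\rho)$. Row $j$ of $Z_J^TZ_J$ vanishes unless $j\in J$, and then its expected absolute sum is $O(\rho^2)$. Hence
$$v=O(n^{m-1}p\rho+n^{m-2}\rho^2)=O(\rho d).$$
For a fixed integer $k\ge m/\varepsilon$, we also have $\mathbb E\max_Jk_J^6\le k^6+O(n^{m-1}\rho^k)=O(1)$. This proves (7).

**Expanding the normalization.** Let $C_1$ and $C_Y$ be the matrices $Z$ with $r=2$ and with $f=1$ and $f=Y$, respectively. Let $R$ be the one with $r=3$ and $f=1$. A column with one tip has $P_{i,J}=1$, and a column with two tips has $P_{i,J}=\frac12+hY$. It follows that, entrywise,
$$\big|B-(A-\tfrac12C_1+hC_Y)\big|\le R,\qquad\big|B'-(\tfrac12C_1+hC_Y)\big|\le R .$$
Indeed, columns with at most two tips contribute no error. A column with $k\ge3$ tips contributes an error of at most $k-1\le(k-1)(k-2)$ to each entry it affects.

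For $i\ne j$, counting and (4) give, uniformly,
$$\mathbb E(C_1)_{ij}=\frac{\rho d}n(1+o(1)),\qquad\mathbb E(C_Y)_{ij}=\frac{\rho d}n\big(q\sigma_i\sigma_j+o(1)\big),\qquad\mathbb ER_{ij}\le\frac{\rho^2d}n .$$
The diagonals vanish. The right side of (7) is $o(\sqrt d)$, and it is $o(\rho d)$ if $\rho d\gg\log n$. Therefore
$$\Pi B\Pi=\Pi A\Pi+hq\rho d\,uu^T+o_P(\sqrt d+\rho d). \tag{8}$$
If $\rho d\gg\log n$, then also
$$\Pi B'\Pi=hq\rho d\,uu^T+o_P(\rho d),\qquad\|B'\|=O_P(\rho d). \tag{9}$$

**The stationary vector.** By Chernoff's bound, whp all row and column sums of $A$ are $d(1+o(1))$. In particular, $\|B'\|\le\|B\|\le\|A\|=O(d)$.

The difference $(Ae-Be)_i$ is at most $m-1$ times the number of columns that have $i$ as one of several tips. Condition on the sets of $H$ that avoid $i$. Except with exponentially small probability there are at most $2N$ of them. The number of such columns is then dominated by a Binomial$(\lceil2mN\rceil,p)$ variable, which has mean $O(\rho d)$. So whp all row sums of $B$ are $d(1+o(1))$.

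Put $\xi_k=\|nx_k-e\|_\infty$ and rewrite (1) as
$$nx_{k+1}-e=\alpha(nx_k-e)+\alpha n\big(Px_k^{m-1}-\|Px_k^{m-1}\|_1x_k\big).$$
Note that $\nu d\sim\rho$. While $\xi_k$ is bounded, every coordinate of $nPx_k^{m-1}$ and of $n\|Px_k^{m-1}\|_1x_k$ equals $\rho(1+o(1)+O(\xi_k))$. Hence
$$\xi_{k+1}\le(\alpha+O(\rho))\,\xi_k+o(\rho).$$
By induction, $\xi_k$ stays bounded, and $\xi:=\|nx-e\|_\infty=o(\rho)$. After pruning, the same coordinates are $O(\rho)$. Then $\xi_{k+1}\le\alpha\xi_k+O(\rho)$ and $\xi=O(\rho)$.

**The operator $L$.** Entrywise, $P[x]=\nu B(1+O(\xi))$, so its column sums are $O(\rho)$. For $y\in e^\perp$,
$$\Pi\tilde P^Ty=\Pi P[x]^T\big(y-(x^Ty)e\big),\qquad\|(x^Ty)e\|\le\xi\|y\| .$$
Thus $L=\Pi B^T\Pi+O(\xi\|B\|)$. The same statements hold with $B'$ after pruning. In both cases $\|\nu L\|=O(\rho)$. Since $\Pi(\mathbb EA)\Pi=-\frac dn\Pi$, equations (8) and (9) give (2) and (3). ∎

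## Appendix C. Proof of Theorem 4.2

Passing to subsequences, assume $N/n^{(2m-1)/3}\to c<\infty$. Then $hq\rho\sqrt d\to\theta:=(c/c_2)^{3/2}$. Lemma 4.1 applies, after decreasing $\varepsilon$ if necessary, and gives
$$d^{-1/2}\big(L+\tfrac dnI\big)=M+o_P(1),\qquad M=W+\theta uu^T. \tag{10}$$

### C.1 The Spectrum of the Noise

**Lemma C.1.** *We have $\|W\|\le2+o_P(1)$, and the empirical spectral distribution of $W$ converges in probability to the semicircle law on $[-2,2]$.*

*Proof.* We use the following case of edge and resolvent universality [17, Section 2.2]. Let $X$ be a sum of independent centered symmetric $n\times n$ matrices, each of norm $O(n^{-\delta})$ for a fixed $\delta>0$. Suppose that $\|\mathbb EX^2\|=O(1)$, and that $\operatorname{Var}(v^TXw)=O(n^{-\delta})$ uniformly over unit vectors. Let $G$ be the centered Gaussian matrix with the same covariance. Then $\|X\|-\|G\|\to0$ in probability, and $\|\mathbb E(\zeta-X)^{-1}-\mathbb E(\zeta-G)^{-1}\|\to0$ for every nonreal $\zeta$.

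The matrix $W$ has one summand of norm $O(d^{-1/2})$ for each $m$-set. Counting the $m$-sets that contain two, three or four given indices shows that the off-diagonal entries of $A$ have the same covariances as
$$a_2g_{ij}+a_1(g_i+g_j)+a_0g,\qquad a_k^2=p(1-p)\binom{n-4}{m-4+k}.$$
Here $g$, the $g_i$ and the $g_{ij}=g_{ji}$ are independent standard normals. We have $a_2^2\sim d/n$ and $a_0^2,a_1^2=O(d/n^2)$.

Conjugation by $\Pi$ removes the last two terms, except for their missing diagonal. So $G=\Pi(G_0+D)\Pi$, where $G_0$ is a Gaussian Wigner matrix with off-diagonal variance $(1+o(1))/n$, and $D$ is diagonal with entries of variance $O(n^{-2})$. This verifies the covariance hypotheses. It also shows that $G$ obeys the semicircle law and that $\|G\|\le2+o_P(1)$.

Finally, changing one $m$-set changes $n^{-1}\operatorname{tr}(\zeta-W)^{-1}$ by $O(1/(n\sqrt d))$. By the Efron–Stein inequality, its variance is $O(N/(n^2d))=o(1)$. ∎

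### C.2 Correlation of the Eigenvectors

Since $\sigma$ is independent of $W$, the form $\sigma^T(\zeta-W)^{-1}\sigma/n$ has conditional mean $n^{-1}\operatorname{tr}(\zeta-W)^{-1}$ and conditional variance $O(1/n)$. Also, $\|u-\sigma/\sqrt n\|=o_P(1)$. Therefore
$$u^T(\zeta-W)^{-1}u\to s(\zeta)=\tfrac12\big(\zeta-\sqrt{\zeta^2-4}\big),\qquad u^T(\zeta-M)^{-1}u\to\frac{s(\zeta)}{1-\theta s(\zeta)}$$
in probability, the second limit by the Sherman–Morrison formula.

Let $\mu_n$ be the spectral measure of $M$ at $u$. By Stieltjes inversion, $\mu_n$ converges weakly in probability to
$$\frac{\sqrt{4-t^2}}{2\pi(1+\theta^2-\theta t)}\,\mathbf 1_{[-2,2]}(t)\,dt,$$
plus, when $\theta>1$, an atom of mass $1-\theta^{-2}$ at $\theta+1/\theta$.

**The case $\theta>1$.** By interlacing, all eigenvalues of $M$ except the largest are at most $2+o_P(1)$. So the largest tends to $\theta+1/\theta$, and its unit eigenvector has squared inner product with $u$ tending to $1-\theta^{-2}$.

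Now add the real perturbation in (10). By the Bauer–Fike theorem and continuity, exactly one eigenvalue lies near $\theta+1/\theta$, and all others have real part at most $2+o_P(1)$. That eigenvalue is real, because nonreal eigenvalues occur in conjugate pairs. By the spectral gap, its unit eigenvector is within $o_P(1)$ of that of $M$, up to sign. Since $\|\nu L\|=o(1)$, it corresponds to the second largest real eigenvalue of $\tilde P$. This proves (b).

**The case $\theta\le1$.** Let $z$ be any nonconstant real left eigenvector, and put $y=\Pi z/\|\Pi z\|$. By (10), $\|(M-\lambda)y\|=o_P(1)$ for some real $\lambda$, uniformly in $z$. For each fixed $r>0$,
$$|u^Ty|\le\mu_n([\lambda-r,\lambda+r])^{1/2}+\|(M-\lambda)y\|/r .$$
The limit of $\mu_n$ has no atoms, so $\operatorname{corr}(z)=o_P(1)$ uniformly. Consequently,
$$\|(W-\lambda)y\|=o_P(1)\quad\text{uniformly in }z. \tag{11}$$

### C.3 The Entries of an Approximate Eigenvector

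Call a unit vector $y\in e^\perp$ a *$\delta$-eigenvector* if $\|(W-\lambda)y\|\le\delta$ for some real $\lambda$.

**Lemma C.2.** *For each $\eta\in(0,\frac12)$ there is $\delta>0$ such that whp the following holds. For every $\delta$-eigenvector $y$ and every real $t$, fewer than $\eta n$ indices satisfy $|y_i-t|\le\delta/\sqrt n$.*

*Proof.* Let $\operatorname{tail}_s(y)$ be the norm of $y$ after its $s$ largest entries in absolute value are removed.

*Step 1: one vector.* Fix $\delta_0>0$ and $\beta\in(0,\frac14]$. Let $y$ be a unit vector with $\operatorname{tail}_s(y)\ge\delta_0$, where $s\le n/2$. Let $U$ index its next $\lceil\beta n\rceil$ largest entries. Then $\|y_U\|^2\ge\beta\delta_0^2$, and $|y_j|\le(s+1)^{-1/2}$ on $U$.

Condition on the status of all $m$-sets except those with exactly one index outside $U$. Up to additive constants, the variables $\sqrt{n/d}\,(Ay)_i$ for $i\notin U$ are then independent copies of
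$$X=\sqrt{n/d}\sum_{J\subset U}\epsilon_J\,y(J),\qquad y(J)=\sum_{j\in J}y_j,$$
where the $\epsilon_J$ are independent Bernoulli($p$) variables. Expanding the squares gives
$$\sum_{J\subset U}y(J)^2=\binom{|U|-2}{m-2}\|y_U\|^2+\binom{|U|-2}{m-3}\Big(\sum_{j\in U}y_j\Big)^2=\Omega(n^{m-2}).$$
A Bernoulli($p$) characteristic function has modulus at most $\exp(-p(1-p)(1-\cos t))$ at $t$. So the characteristic function $\varphi$ of $X$ satisfies
$$|\varphi(t)|\le\exp(-c_0t^2)\quad\text{for }|t|\le t_0:=\tfrac1m\sqrt{d(s+1)/n},$$
where $c_0>0$ depends only on $m,\beta,\delta_0$.

Let $g$ be a standard normal. Writing a Gaussian function as a Fourier transform gives $\mathbb E\exp(-\omega^2(X-w)^2/2)\le\mathbb E|\varphi(\omega g)|$ for all real $w$ and $\omega>0$. By Markov's inequality, for every fixed vector $v$,
$$\Pr\big(\|Ay-v\|\le\delta\sqrt d\big)\le\exp(\omega^2\delta^2n/2)\,\big(\mathbb E|\varphi(\omega g)|\big)^{n-|U|}.$$

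We use this bound in two ways. First take $\beta=\frac14$ and $\omega=\min(1,t_0)$. The event $|g|\le1$ shows that $\mathbb E|\varphi(\omega g)|\le1-\Omega(\omega^2)$. Hence there are $c',\delta_1>0$, depending only on $m$ and $\delta_0$, with
$$\Pr\big(\|Ay-v\|\le\delta_1\sqrt d\big)\le\exp\big(-c'\min\{n,\,d(s+1)\}\big). \tag{12}$$

Second, suppose $s=\lfloor\delta_0n\rfloor$, so that $t_0\to\infty$. Take $\omega=1/\delta$ for a fixed $\delta>0$. Then $\mathbb E|\varphi(\omega g)|\le\delta/\sqrt{2c_0}+o(1)$. For large $n$,
$$\Pr\big(\|Ay-v\|\le\delta\sqrt d\big)\le C^n\delta^{(1-\beta)n}, \tag{13}$$
where $C$ does not depend on $\delta$.

*Step 2: nets.* Let $\delta\le1$. Let $\mathcal K$ be a deterministic set of unit vectors in $e^\perp$, each within $\delta$ of one of $Q$ subspaces of dimension at most $k$. Then $\mathcal K$ contains a $4\delta$-net of itself of size at most $Q(3/\delta)^k$.

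Suppose $\|W\|\le3$ and $\mathcal K$ contains a $\delta$-eigenvector. Then $|\lambda|\le4$, and some net point $y$ has $\|(W-\lambda)y\|\le29\delta$. The vector $\sqrt d\,(W-\lambda)y$ equals $Ay$ minus a combination of $y$ and $e$ with polynomially bounded coefficients. Rounding these coefficients gives $\|Ay-v\|\le30\delta\sqrt d$ for one of $n^{O(1)}$ vectors $v$ determined by $y$.

*Step 3: approximate eigenvectors are spread out.* Say that $(s,\delta_0)$ is *valid* if whp every $\delta_0$-eigenvector has $\operatorname{tail}_s\ge\delta_0$. The pair $(0,1)$ is valid.

Given a valid pair, put $\delta=\min(\delta_0,\delta_1/30)$. Let $\mathcal K$ consist of the unit vectors in $e^\perp$ with $\operatorname{tail}_s\ge\delta_0$ and $\operatorname{tail}_{s'}<\delta$. Its net has at most $\binom n{s'}(3/\delta)^{s'}$ points. We choose $s'$ as follows.

- If $d(s+1)<n$, take $s'=\lfloor d(s+1)/\log^2n\rfloor$.
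- Otherwise, take $s'=\lfloor c''n\rfloor$ for a sufficiently small constant $c''>0$.

In each case the union bound with (12) tends to zero, so $(s',\delta)$ is valid. Since $d=\Omega(n^\varepsilon)$, the second case is reached after a bounded number of rounds. Thus $(\lfloor\delta_0n\rfloor,\delta_0)$ is valid for some constant $\delta_0\in(0,\frac12)$.

*Step 4: no value is repeated often.* Take this $\delta_0$, put $\beta=\eta/2$, and let $\delta\le\delta_0$. Let $\mathcal K$ consist of the unit vectors in $e^\perp$ that have $\operatorname{tail}_{\lfloor\delta_0n\rfloor}\ge\delta_0$ and at least $\eta n$ entries within $\delta/\sqrt n$ of a common value. Each is within $\delta$ of one of at most $2^n$ subspaces of dimension at most $(1-\eta)n+1$. By (13), the union bound is
$$n^{O(1)}\,2^n\,(3/\delta)^{(1-\eta)n+1}\,C^n\,(30\delta)^{(1-\eta/2)n}.$$
This tends to zero for a small enough constant $\delta$. ∎

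### C.4 Sweep Sets

Let $\theta\le1$, fix $\eta\in(0,\frac12)$, and take $\delta$ from Lemma C.2. For a small constant $r>0$, consider the intervals $[(k-1)r,(k+1)r]$, $k\in\mathbb Z$, that meet $[-4,4]$. The semicircle density is at most $1/\pi$. So whp the spectral subspace of $W$ for each interval has dimension at most $rn$.

Choose a $(\delta\sqrt\eta/2)$-net of the unit ball in each subspace. Let $\mathcal S$ be the family of all sets $\{i:y'_i\le t\}$, where $y'$ is a net point and $t$ is real. Whp
$$|\mathcal S|\le O(n/r)\,\big(6/(\delta\sqrt\eta)\big)^{rn}\le\exp(\eta^2n/4)$$
if $r$ is small enough. The family $\mathcal S$ depends only on $H$, so it is independent of $\sigma$. By Hoeffding's inequality, whp every $S'\in\mathcal S$ has $|\sum_{i\in S'}\sigma_i|\le\eta n$.

Now let $S$ be a sweep set of a nonconstant real left eigenvector $z$, and put $y=\Pi z/\|\Pi z\|$. There is a threshold $t$ with $y_i\le t$ on $S$ and $y_i\ge t$ off $S$. By (11), whp every such $y$ is a $\delta$-eigenvector and lies within $o(1)$ of one of the unit balls above. Hence some net point satisfies $\|y-y'\|\le\delta\sqrt\eta$.

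Put $S'=\{i:y'_i\le t\}$. Every index in $S\triangle S'$ satisfies $|y_i-t|\le|y_i-y'_i|$. By Lemma C.2, fewer than $\eta n$ indices have $|y_i-t|\le\delta/\sqrt n$. At most $\eta n$ indices have $|y_i-y'_i|>\delta/\sqrt n$. So $|S\triangle S'|\le2\eta n$, which gives $|\sum_{i\in S}\sigma_i|\le3\eta n$ and $\operatorname{ov}(S)\le6\eta+o_P(1)$. Since $\eta$ was arbitrary, this completes the proof of (a). ∎

## Appendix D. Proof of Theorem 4.3

We have $\rho d=\Theta(N^2/n^m)\gg\log n$, so (3) applies. By the perturbation argument of Section C.2, the second largest real eigenvalue of $\tilde P$ is whp simple. Up to sign, its left eigenvector satisfies
$$\Pi z/\|\Pi z\|=\sigma/\sqrt n+o_P(1)$$
in Euclidean norm. The sweep set $S_0=\{i:(\Pi z)_i<0\}$ therefore differs from a planted cluster in $o_P(n)$ indices.

By Lemma 4.1, every column of $\tilde P$ is within $O(\rho)$ of $e/n$ in the 1-norm. Uniformly over proper nonempty sets,
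$$\phi_x(S)=\max\{|S|,\,n-|S|\}/n+O(\rho).$$
So the chosen sweep set has size $n/2+o(n)$. Sweep sets are nested, and $|S_0|=n/2+o_P(n)$. Hence the chosen set differs from $S_0$ in $o_P(n)$ indices, and its overlap tends to 1 in probability. ∎
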